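\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\Dir}{{\rm Dir}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tv}{\mbox{\normalfont\scshape tv}}
\newcommand{\kl}{\mbox{\normalfont\scshape kl}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cav}{{\backslash i}}

\begin{document}

\begin{center}
{\bf On the Probabilistic Editor and Expectation Propagation\\
for mixtures of any number of known distributions}

\medskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Hjort and Titterington argued that the Probabilistic Editor and Expectation
Propagation give the right asymptotic posterior variance for the weight in a
mixture of two known densities. We find the large-sample behaviour of both methods
for any number of components with positive weights, any Dirichlet prior, and either
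moment-matching or Kullback--Leibler updates. No tail conditions are needed and
the model may be misspecified. The approximations merge with the exact posterior in
total variation if and only if the fraction of missing information is the same in
all directions. For two components this is automatic, and the distance is of order
$(\log n/n)^{1/2}$ for the editor and $n^{-1/2}$ for Expectation Propagation, with
explicit constants. For three or more, the mean of the editor can converge at an
arbitrarily slow polynomial rate, while that of Expectation Propagation remains
efficient. A one-pass correction of the editor merges with the posterior in all cases.

\medskip
\noindent{\em Some key words}: Assumed Density Filtering; Bernstein--von Mises
theorem; Dirichlet distribution; Expectation Propagation; Missing information;
Probabilistic Editor; Stochastic approximation.
\end{abstract}

\section{Introduction}

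If the observations from a mixture of $J$ known densities carry their component
labels, a Dirichlet prior for the weights leads to a Dirichlet posterior. Without
the labels, every observation splits each Dirichlet into $J$ of them. An old remedy
is to collapse the result to a single Dirichlet after each observation. When this
is done by matching moments the method is the Probabilistic Editor (Titterington et
al., 1985, Chapter 6; Cowell et al., 1996); Bernardo and Gir\'on (1988) and
Stephens (1997) minimise a Kullback--Leibler divergence instead. We use the word
`editor' for both versions. Expectation Propagation, or EP, revisits the
observations until all the collapsing steps agree (Minka, 2001; Minka and Lafferty,
2002). Such an approximation is useful for interval estimation only if both its
centre and its spread are accurate on the scale $n^{-1/2}$.

Hjort and Titterington (2026, Section 4) studied the spread for $J=2$. They
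calculated the expected increment in the precision of the editor and proved that
the resulting expression equals the Fisher information. Their treatment is
deliberately informal and leaves several matters open. Convergence is referred to
Smith and Makov (1978), whose step sizes are deterministic, whereas those of the
editor are random and can increase. The accuracy of the centre on the scale
$n^{-1/2}$ is not examined, and the conclusion for EP is inferred from that for the
editor. The first-order equations for the Kullback--Leibler update are linearly
dependent, so they do not determine the precision. For $J>2$ a count of
hyperparameters suggests failure, but does not say what the algorithms do.

Among rigorous results, Chen and Ryzhov (2020) and Duan (2021) treat the
consistency of various moment-matching schemes by stochastic approximation. The
finer results that we know of concern Gaussian approximations. Dehaene and
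Barthelm\'e (2015, 2018) prove error bounds and large-sample exactness for
Gaussian EP. Lee et al.\ (2026) prove a Bernstein--von Mises theorem, with a total
variation bound of order $n^{-1/2}\log^2n$ in fixed dimension, for a one-pass Newton
recursion started from a batch estimate. These results do not cover Beta or
Dirichlet approximations.

This paper proves the conclusion of Hjort and Titterington for the unmodified
algorithms, strengthens it to convergence in total variation at an exact rate, and
determines what replaces it for every $J$. Section 2 states the results. Sections 3
and 4 deal with the editor and EP, Section 5 with $J=2$, and Section 6 with a
correction that works for all $J$.

\section{Overview of the setting and the results}

\subsection{The model and its Fisher information}

Let $\Delta$ be the open probability simplex in $\mathbb R^J$, let $d=J-1\ge1$, and
let $T=\{u:\sum_ju_j=0\}$. Write $f_\theta=\sum_j\theta_jf_j$ for known densities
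$f_j$. The observations $X_1,X_2,\ldots$ are independent copies of a variable $X$
with $0<\sum_jf_j(X)<\infty$. Throughout we assume the following.

\medskip\noindent
{\bf Condition A.} There is a $\beta\in\Delta$ such that $r_j=f_j(X)/f_\beta(X)$ has
mean one for every $j$, and $\E(u\cdot r)^2>0$ for all nonzero $u\in T$.
\medskip

If $X$ has density $f_\beta$, with $\beta\in\Delta$, this is just identifiability.
In general the first part says that $\beta$ maximises the expected loglikelihood.
Let $r^{(i)}$ be the value of $r$ at $X_i$ and put $b=\min_j\beta_j$. Since
$\beta\cdot r=1$, the vector $r$ lies in a fixed compact set, and
$\min_j\theta_j\le\theta\cdot r\le1/b$.

Besides the Euclidean norm $|\cdot|$, we use on $T$ the complete-data information
$\langle u,v\rangle=\sum_ju_jv_j/\beta_j$. In this inner product the score at
$\beta$ is the vector $\xi$ with $\xi_j=\beta_j(r_j-1)$, since
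$\langle u,\xi\rangle=u\cdot r$. The Fisher information is the operator
$Mu=\E\{\langle\xi,u\rangle\xi\}$. Let $u_1,\ldots,u_d$ be orthonormal eigenvectors
of $M$, with eigenvalues $\lambda_1\le\cdots\le\lambda_d$. These lie in $(0,1]$,
because $(u\cdot r)^2\le\sum_ju_j^2r_j/\beta_j$. The numbers $1-\lambda_k$ are the
fractions of missing information of Dempster et al.\ (1977). Covariance matrices of
normal distributions will refer to the basis $u_1,\ldots,u_d$.

The prior is $\Dir(a^{(0)})$, for any $a^{(0)}\in(0,\infty)^J$. The exact posterior
is $p_n$ and the maximum likelihood estimator is $\hat\beta_n$. We write
$\tv(p,q)=\sup_B|p(B)-q(B)|$. The symbol $\tO(n^{-c})$ means $O(n^{-c+\eta})$
almost surely, for every $\eta>0$. Positive constants $c,C$, and those implied by
$O$, may depend on the sample path unless we say otherwise.

\subsection{The algorithms}

For hyperparameters $a$ put $L=\sum_ja_j$ and $m=a/L$. One observation turns
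$\Dir(a)$ into $\sum_jw_j\Dir(a+{\bf1}_j)$, where ${\bf1}_j$ is the $j$th unit
vector and
$$w_j=w_j(m,r)=m_jy_j,\qquad y_j=r_j/(m\cdot r)=f_j(X)/f_m(X).$$
An update replaces this mixture by $\Dir(a')$, with $a'=U(a,r)=L'm'$.

The {\em moment-matching update} preserves the mean and the average variance. With
$G(\theta)=\sum_j\theta_j(1-\theta_j)$, this gives
\begin{equation}\label{mm}
m'=\frac{a+w}{L+1},\qquad
\frac1{L'+1}=\frac1{L+2}+\frac{G(w)}{G(m')(L+1)(L+2)}.
\end{equation}
The {\em Kullback--Leibler update} preserves the mean of each $\log\theta_j$. With
$\mu_j(a)=\Psi(a_j)-\Psi(L)$, where $\Psi$ is the digamma function, this gives
\begin{equation}\label{klu}
\mu_j(a')=\mu_j(a)+(y_j-1)/L.
\end{equation}
The mean-value map of a regular exponential family is a homeomorphism onto an open
convex set (Barndorff-Nielsen, 1978, Chapter 9). Hence (\ref{klu}) has a unique
solution, continuous in $(a,r)$.

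The editor is $q_n=\Dir(a^{(n)})$, where $a^{(n)}=L_nm_n=U(a^{(n-1)},r^{(n)})$. A
{\em fixed point of EP} is a collection of vectors $\alpha^1,\ldots,\alpha^n$ in
$\mathbb R^J$, called sites, such that $a=a^{(0)}+\sum_i\alpha^i$ and all the
$a-\alpha^i$ have positive coordinates, and $U(a-\alpha^i,r^{(i)})=a$ for every $i$.
The associated approximation is $q_n^{\rm EP}=\Dir(a)$.

\subsection{The results}

Define
\begin{equation}\label{tau}
\tau=\frac{\sum_k\lambda_k|u_k|^2}{\sum_k|u_k|^2}\quad\mbox{(moment matching)},\qquad
\tau=\frac1d\sum_k\lambda_k\quad\mbox{(Kullback--Leibler)},
\end{equation}
and put $\gamma=\lambda_1/\tau\in(0,1]$. The theorems hold for either update, except
where one is specified.

\begin{theorem}
For the editor, $m_n\to\beta$ and $L_n/n\to\tau$ almost surely. Furthermore:
\begin{itemize}
\item[\rm(i)] If $\lambda_1=\lambda_d$, then $\tv(p_n,q_n)=\tO(n^{-1/2})$. Otherwise
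$\liminf\tv(p_n,q_n)>0$ almost surely.
\item[\rm(ii)] If $\gamma>1/2$, the variables $n^{1/2}\langle u_k,m_n-\beta\rangle$
converge jointly in law to independent centred normal variables with variances
$\lambda_k/\{\tau(2\lambda_k-\tau)\}$.
\item[\rm(iii)] If $\gamma=1/2$, then
$(n/\log n)^{1/2}\langle u_1,m_n-\beta\rangle\to N(0,\lambda_1/\tau^2)$ in law, and
$\tv(p_n,q_n)\to1$ in probability.
\item[\rm(iv)] If $\gamma<1/2$, then almost surely $n^\gamma(m_n-\beta)$ has a finite
nonzero limit and $\tv(p_n,q_n)\to1$.
\end{itemize}
\end{theorem}

\begin{theorem}
Almost surely, for all large $n$, EP has a fixed point $a=Lm$ with
$m=\hat\beta_n+O(n^{-1})$, $L/n=\tau+\tO(n^{-1/2})$ and sites bounded uniformly in
$i$ and $n$. It satisfies
$$\tv(p_n,q_n^{\rm EP})=\tv\{N(0,M^{-1}),N(0,\tau^{-1}\Id)\}+\tO(n^{-1/2}).$$
Under moment matching there is, for all large $n$, no other fixed point.
\end{theorem}

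For $J=2$ we identify a point of $\Delta$ with its first coordinate and put
$I_k=\E(r_1-r_2)^k$. Then $\tau=\lambda_1=\beta(1-\beta)I_2$, so both approximations
have variance $\{1+o(1)\}/(nI_2)$. This is the conclusion of Hjort and Titterington.
It can be sharpened as follows.

\begin{theorem}
Let $J=2$ and
$$\omega=I_2^{-3/2}\Big\{I_3-\frac{1-2\beta}{\beta(1-\beta)}I_2\Big\}.$$
With $Z$ standard normal, and for the fixed point of Theorem 2,
\begin{align*}
(n/\log n)^{1/2}\,\tv(p_n,q_n)&\to(2/\pi)^{1/2}|\omega Z|&&\mbox{in law},\\
n^{1/2}\,\tv(p_n,q_n^{\rm EP})&\to\frac{1+4e^{-3/2}}{3\sqrt{2\pi}}\,|\omega|
&&\mbox{almost surely}.
\end{align*}
\end{theorem}

\section{The Probabilistic Editor}

\subsection{The recursive step}

Define
$$\rho(m,r)=\frac{G(w)}{G(m)}\quad\mbox{or}\quad
\rho(m,r)=\frac1d\sum_j\frac{w_j(1-w_j)}{m_j}$$
for the moment-matching and Kullback--Leibler updates respectively.

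\begin{lemma}\label{step}
For $m$ in a compact subset of $\Delta$ and $L$ large enough,
$U(a,r)-a=\alpha(m,1/L,r)$, where $\alpha(m,\epsilon,r)$ is smooth up to and including
$\epsilon=0$, and
$$\alpha(m,0,r)=w-\rho(m,r)m.$$
Moreover $1-\E\rho(\beta,r)=\tau$.
\end{lemma}

\begin{proof}
Under moment matching, (\ref{mm}) gives
\begin{equation}\label{site}
\alpha=w-\sigma m',\qquad m'=\frac{m+\epsilon w}{1+\epsilon},\qquad
\sigma=L+1-L'=\frac{(1+2\epsilon)\rho'}{1+\epsilon+\epsilon\rho'},
\end{equation}
with $\rho'=G(w)/G(m')$. The calculation for the other update is in Appendix 1. For
the last assertion, $w(\beta,r)=\beta+\xi$, so
$\E\{w_j(1-w_j)\}=\beta_j(1-\beta_j)-\E\xi_j^2$. Here
$\E\xi_j^2=\sum_k\lambda_ku_{kj}^2$. Also $\beta_j(1-\beta_j)=\sum_ku_{kj}^2$,
because $\beta,u_1,\ldots,u_d$ is an orthonormal basis of $\mathbb R^J$.
Substitution gives (\ref{tau}).
\end{proof}

The main task is to show that $m_n\to\beta$ and $L_n\to\infty$ from any starting
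point. Once this is known, Lemma \ref{step} gives
$L_{n+1}-L_n=1-\rho(\beta,r^{(n+1)})+o(1)$, and $L_n/n\to\tau$ by the strong law.

We need two inequalities valid on the whole of $\Delta$. First, $w_j-m_j=m_j(y_j-1)$
and $|y_j-y_k|\ge b|r_j-r_k|$, so for $j\ne k$
\begin{equation}\label{move}
|w-m|\ge\tfrac12b\min(m_j,m_k)\,|r_j-r_k|.
\end{equation}
The two largest coordinates of $m$ are both at least $G(m)/(2J)$, since
$G(m)\le2(1-\max_jm_j)$. Secondly, the identity $1/x=2-x+(x-1)^2/x$ implies that
$\min(1/x,3)\ge2-x+b(x-1)^2$ for $0<x\le1/b$. We apply this to
$x=m\cdot r=1/(\beta\cdot y)$, which has mean one, and obtain
\begin{equation}\label{drift}
\E\min(\beta\cdot y,3)\ge1+b\langle m-\beta,M(m-\beta)\rangle.
\end{equation}

Let ${\cal F}_n=\sigma(X_1,\ldots,X_n)$ and $e_n=m_n-\beta$. We use the theorem of
Robbins and Siegmund (1971): if $K_n,x_n,x_n'$ are nonnegative and adapted,
$\E(K_{n+1}|{\cal F}_n)\le K_n-x_n+x_n'$ and $\sum x_n'<\infty$, then almost surely
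$K_n$ converges and $\sum x_n<\infty$. Our $K_n$ will be cross-entropies, as in the
analysis of recursions with deterministic steps by Martin and Ghosh (2008).

\subsection{Convergence under moment matching}

The random step sizes are controlled by a quantity that is monotone along every
data sequence.

\begin{lemma}\label{mono}
Let $N(a)=G(m)L^2/(L+1)$ and $\kappa=1/(L+1)$. Under (\ref{mm}),
$$N(a')\ge N(a)+(1-\kappa)^2|w-m|^2.$$
\end{lemma}

\begin{proof}
Put $x=G(m)+\kappa|w-m|^2$. Since $m'=(1-\kappa)m+\kappa w$, we have
$G(m')=(1-\kappa)x+\kappa G(w)$. Hence (\ref{mm}) gives
$$N(a')=\frac{\{G(m')-\kappa^2G(w)\}^2}{\kappa(1+\kappa)\{G(m')+\kappa G(w)\}}
=\frac{(1-\kappa)^2\{x+\kappa G(w)\}^2}{\kappa(1+\kappa)\{(1-\kappa)x+2\kappa G(w)\}}.$$
Now $x+\kappa G(w)$ is the arithmetic mean of $(1+\kappa)x$ and
$(1-\kappa)x+2\kappa G(w)$, so its square is at least their product. Thus
$N(a')\ge(1-\kappa)^2x/\kappa$, which is the assertion.
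\end{proof}

In the rest of this subsection the constants are nonrandom. Write $N_n=N(a^{(n)})$,
$\kappa_n=1/(L_n+1)$ and $\delta_n=|w(m_n,r^{(n+1)})-m_n|^2\le2$. By Lemma \ref{mono},
$$\kappa_n\le\frac1{1+N_0}<1,\qquad\kappa_n\le\frac{G(m_n)}{N_n},\qquad
N_n\ge N_0+c\sum_{i<n}\delta_i.$$
The last inequality and comparison with an integral give $\sum\delta_n/N_n^2\le C$.
By (\ref{move}) and Condition A, $\E(\delta_n|{\cal F}_n)\ge cG(m_n)^2$. Therefore
$$\E\sum_n\kappa_n^2\le C\,\E\sum_n\delta_n/N_n^2<\infty,$$
and in particular $L_n\to\infty$. Also $\sum\kappa_n=\infty$, because
$L_{n+1}\le L_n+1$.

Let $K(m)=-\sum_j\beta_j\log m_j$. As $\kappa$ is bounded away from one,
$$\log(m_j'/m_j)=\log\{1+\kappa(y_j-1)\}\ge\kappa\{\min(y_j,3/b)-1\}-C\kappa^2.$$
Since $\sum_j\beta_j\min(y_j,3/b)\ge\min(\beta\cdot y,3)$, inequality (\ref{drift}) yields
$$\E\{K(m_{n+1})|{\cal F}_n\}\le K(m_n)-c\kappa_n|e_n|^2+C\kappa_n^2.$$
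Thus $K(m_n)$ converges and $\liminf|e_n|=0$. The limit of $K(m_n)$ must be
$K(\beta)$, and so $m_n\to\beta$.

\subsection{Convergence under the Kullback--Leibler update}

Put $K_n=-\beta\cdot\mu(a^{(n)})\ge0$. By (\ref{klu}) and (\ref{drift}),
$\E(K_{n+1}|{\cal F}_n)\le K_n-c|e_n|^2/L_n$, with $c$ nonrandom. Hence $K_n$
converges and $\sum|e_n|^2/L_n<\infty$.

Each $\mu_j$ is negative, so each $\mu_j(a^{(n)})$ is bounded. Jensen's inequality
gives $m_j\ge\exp\mu_j(a)$, so $m_n$ stays in a compact subset of $\Delta$. The
function $\Psi(x)+1/x$ is increasing, whence $\mu_j(a)\le1/L-1/a_j\le-1/L$ for the
smallest $a_j$. Thus $L_n$ is bounded away from zero. The increments of $L_n$ are
therefore bounded, by Lemma \ref{step} when $L_n$ is large and by continuity of $U$
otherwise. It follows that $L_n=O(n)$ and $\liminf|e_n|=0$.

To show that $L_n\to\infty$ we use a counterpart of Lemma \ref{mono}. Let
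$$\Lambda(a)=\sum_j\log\Gamma(a_j)-\log\Gamma(L),\qquad F(a)=a\cdot\mu(a)-\Lambda(a).$$
Equation (\ref{klu}) gives $a\cdot\{\mu(a')-\mu(a)\}=0$. Consequently, for any $v$
with $a+v>0$,
$$F(a')-F(a)=\kl\{\Dir(a'),\Dir(a)\}\ge v\cdot\mu(a')-\Lambda(a+v)+\Lambda(a);$$
the difference between the two sides of the inequality is
$\kl\{\Dir(a'),\Dir(a+v)\}$. The gradient of $\Lambda$ is $\mu$, and its Hessian is at
most ${\rm diag}\{\Psi'(a_j)\}$. Along our trajectory the right-hand side is therefore
at least $\{\sum_jv_j(y_j-1)-C|v|^2\}/L$, provided that $|v_j|\le a_j/2$. Taking
$v_j=c(y_j-1)$ with $c$ small, we find that
$$F(a^{(n)})-F(a^{(n-1)})\ge c\,(r^{(n)}_1-r^{(n)}_2)^2/n.$$
These terms have infinite sum, almost surely. As $F$ is continuous, $a^{(n)}$
eventually leaves every compact subset of $(0,\infty)^J$, which forces $L_n\to\infty$.
Then $K_n-K(m_n)\to0$, and $m_n\to\beta$ follows as in Section 3.2.

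\subsection{The rate of convergence}

We now prove parts (i)--(iv) of Theorem 1. A division into three regimes at the
value $1/2$ is familiar in stochastic approximation; see Zhang (2016), and
Titterington (1984) for recursions with incomplete data. We give the argument
because we need its remainder terms, and because we must exclude a zero limit in (iv).

Put $z_n=(e_n,L_n/n-\tau)$. By Lemma \ref{step},
\begin{equation}\label{sa}
z_{n+1}=z_n+n^{-1}H(z_n,r^{(n+1)})+O(n^{-2}),
\end{equation}
where $H(z,r)=((w-m)/\ell,\,1-\rho(m,r)-\ell)$ for $z=(m-\beta,\ell-\tau)$ near zero.
Since $z_n\to0$, we may alter $H$ elsewhere to make it smooth with compact support.
Let $h(z)=\E H(z,r)$. The function $\E w(m,r)-m$ vanishes at $\beta$ and has derivative
$-M$ there, so
$$h(z)=-Az+O(|z|^2),\qquad A=\begin{pmatrix}M/\tau&0\\ \ast&1\end{pmatrix}.$$
The eigenvalues of $A$ are $1$ and the $\gamma_k=\lambda_k/\tau$; the smallest is
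$\gamma$. We claim that
\begin{equation}\label{crude}
z_n=o(n^{-\nu})\quad\mbox{almost surely, for every }0<\nu<\min(\gamma,1/2).
\end{equation}
Indeed, $x_n=n^\nu z_n$ satisfies $x_{n+1}=x_n-n^{-1}\{A-\nu\Id+o(1)\}x_n+v_n$, where
$\sum v_n$ converges by the martingale convergence theorem. The sequence
$x_n'=x_n+\sum_{i\ge n}v_i$ satisfies the same recursion with $o(1/n)$ in place of
$v_n$. The eigenvalues of $A-\nu\Id$ are positive, so in a suitable norm
$\|x'_{n+1}\|\le(1-c/n)\|x_n'\|+o(1/n)$. Hence $x_n'\to0$, proving (\ref{crude}).

Write $e_{nk}=\langle u_k,e_n\rangle$. From (\ref{sa}),
\begin{equation}\label{coord}
(n+1)^{\gamma_k}e_{n+1,k}-n^{\gamma_k}e_{nk}
=n^{\gamma_k-1}\{\tau^{-1}u_k\cdot r^{(n+1)}+\eta_{n+1,k}+O(|z_n|^2+n^{-1})\},
\end{equation}
where the $\eta_{n+1,k}$ are martingale differences bounded by $C|z_n|$.

Suppose that $\gamma\ge1/2$. Then $z_n=\tO(n^{-1/2})$, and
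$\sum n^{-c}\eta_{n+1,k}$ converges for each $c>0$, since its conditional variances
are summable. Summing (\ref{coord}), by parts for the terms in $\eta$, gives
\begin{equation}\label{linear}
e_{nk}=\tau^{-1}n^{-\gamma_k}\sum_{i=1}^{n-1}i^{\gamma_k-1}u_k\cdot r^{(i+1)}
+O(n^{-\gamma_k})+\tO(n^{-1}).
\end{equation}
The variables $u_k\cdot r$ are bounded, centred and uncorrelated, with variances
$\lambda_k$. The limit laws in (ii) and (iii) now follow from Lindeberg's theorem.

Suppose instead that $\gamma<1/2$, and fix $\nu\in(\gamma/2,\gamma)$. The expression
in braces in (\ref{coord}), multiplied by $n^{\gamma-1}$, is the general term of a
convergent series. Hence $n^\gamma e_{nk}$ converges if $\gamma_k=\gamma$, and tends to
zero if $\gamma_k>\gamma$, by Kronecker's lemma. It remains to show that
$Y=\lim n^\gamma e_{n1}$ is almost surely nonzero.

The nonlinear terms in (\ref{coord}) may exceed the noise, so we first remove them by
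Poincar\'e's method of normal forms. Fix an integer $k_0\ge1/\nu$. There is a
polynomial $\phi(z)=\langle u_1,m-\beta\rangle+O(|z|^2)$ such that
$$\phi'(z)h(z)=-\gamma\phi(z)+O(|z|^{k_0}).$$
The linear terms agree, by the form of $A$. The homogeneous part $\phi_k$ of degree
$k\ge2$ is obtained from those of lower degree by inverting
$\phi_k\mapsto\phi_k'(z)Az-\gamma\phi_k$. This is possible, since each eigenvalue of
that map is a sum of $k$ eigenvalues of $A$ minus $\gamma$, and is therefore positive.

Now $n^\gamma\phi(z_n)\to Y$, and Taylor expansion in (\ref{sa}) gives
$$Y-n^\gamma\phi(z_n)=\sum_{i\ge n}i^{\gamma-1}\zeta_{i+1}+O(n^{\gamma-1}),\qquad
\zeta_{i+1}=\phi'(z_i)\{H(z_i,r^{(i+1)})-h(z_i)\}.$$
The martingale differences $\zeta_i-\tau^{-1}u_1\cdot r^{(i)}$ have a nonrandom bound
and tend to zero almost surely, hence in mean square. Thus
$$n^{1/2-\gamma}Y=n^{1/2}\phi(z_n)+T_n+o_P(1),\qquad
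T_n=\tau^{-1}n^{1/2-\gamma}\sum_{i\ge n}i^{\gamma-1}u_1\cdot r^{(i+1)}.$$
Here $T_n$ is independent of ${\cal F}_n$ and has a nondegenerate normal limit. For
each $\eta>0$, conditioning on ${\cal F}_n$ gives
$$P(Y=0)\le\limsup_n\,\sup_xP(|T_n-x|\le\eta)=O(\eta),$$
so $P(Y=0)=0$.

Finally we use the normal approximations of Appendix 2, which give
$$\tv(p_n,q_n)=\tv\{N(0,M^{-1}),\,N(n^{1/2}(m_n-\hat\beta_n),\tau^{-1}\Id)\}
+O(|z_n|)+\tO(n^{-1/2}).$$
If $\lambda_1=\lambda_d$, then $M=\tau\Id$ and all $\gamma_k=1$, and (\ref{linear})
and (\ref{mle}) show that $m_n-\hat\beta_n=\tO(n^{-1})$. Otherwise the two covariance
matrices differ, and the distance is bounded away from zero whatever the means. In
(iii) and (iv), $n^{1/2}|m_n-\hat\beta_n|\to\infty$, in probability and almost surely
respectively. This completes the proof of Theorem 1.

\section{Expectation Propagation}

\subsection{Existence of a fixed point}

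Given $a=Lm$, with $m$ near $\beta$ and $\epsilon=1/L$ small, a bounded site $v$
satisfies $U(a-v,r)=a$ exactly when
$$v=\alpha\Big(\frac{m-\epsilon v}{1-\epsilon\sum_jv_j},\,
\frac{\epsilon}{1-\epsilon\sum_jv_j},\,r\Big).$$
The right-hand side has derivative $O(\epsilon)$ in $v$. There is thus a unique
solution $v(m,\epsilon,r)$ within distance one of $\alpha(m,0,r)$. It is smooth, and
equals $\alpha(m,0,r)$ at $\epsilon=0$. With $\ell=L/n$, these sites form a fixed point
if and only if
$$\Phi_n(m,\ell):=n^{-1}a^{(0)}+n^{-1}\sum_iv\{m,1/(n\ell),r^{(i)}\}-\ell m=0.$$
By the uniform strong law, $\Phi_n$ and its derivative converge uniformly near
$(\beta,\tau)$ to
$$\Phi(m,\ell)=\{\E w(m,r)-m\}+\{1-\E\rho(m,r)-\ell\}m$$
and its derivative. We have $\Phi(\beta,\tau)=0$. In the decomposition
$\mathbb R^J=T\oplus\mathbb R\beta$, the derivative $\Phi'(\beta,\tau)$ is triangular with
diagonal blocks $-M$ and $-1$. For large $n$ the map
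$x\mapsto x-\Phi'(\beta,\tau)^{-1}\Phi_n(x)$ is therefore a contraction of a fixed small
ball about $(\beta,\tau)$. So $\Phi_n$ has exactly one zero in that ball, and this zero
tends to $(\beta,\tau)$.

Resolving $\Phi_n=0$ along $T$ and $m$ gives
$$n^{-1}\sum_iw(m,r^{(i)})-m=O(n^{-1}),\qquad
\ell=1-n^{-1}\sum_i\rho(m,r^{(i)})+O(n^{-1}).$$
The left-hand side of the first equation vanishes at $\hat\beta_n$ and has derivative
close to $-M$, so $m=\hat\beta_n+O(n^{-1})$. The second equation then gives
$\ell=\tau+\tO(n^{-1/2})$. The formula for the total variation distance follows from
Appendix 2.

\subsection{Uniqueness under moment matching}

Consider an arbitrary fixed point $a=Lm$; all bounds below are uniform over fixed
points. Write $a-\alpha^i=L_\cav m_\cav$, and put $w^i=w(m_\cav,r^{(i)})$,
$\rho_i=G(w^i)/G(m)$ and $\sigma_i=L_\cav+1-L\ge0$. Rearranging (\ref{site}) gives
\begin{equation}\label{back}
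\alpha^i=w^i-\sigma_im,\qquad\sigma_i(L+\sigma_i)=(L+1)\rho_i.
\end{equation}
Adding the sites, we obtain
\begin{equation}\label{sum}
L=L_0+\sum_i(1-\sigma_i),\qquad(L_0+n)m=L_0m_0+\sum_iw^i.
\end{equation}

{\em Step} 1: $L$ is large. As $G$ is quadratic, (\ref{sum}) implies that
$$(L_0+n)G(m)\ge\sum_iG(w^i)+B,\qquad B=L_0G(m_0)+\sum_i|w^i-m|^2.$$
That is, $\sum_i(1-\rho_i)\ge B/G(m)-L_0$. By (\ref{back}),
$(L+1)(1-\rho_i)=(L+2)(1-\sigma_i)-(1-\sigma_i)^2$. Summing over $i$ gives
\begin{equation}\label{energy}
L(L+2)\ge L_0+\sum_i(L-L_\cav)^2+(L+1)B/G(m).
\end{equation}
Hence $L\ge c$, and at most $4(L+2)/L\le C$ indices have $L_\cav<L/2$. For the
other indices, $m$ lies on the segment from $m_\cav$ to $w^i$, with
$|w^i-m|\ge c|w^i-m_\cav|$. Let $j,k$ index the two largest coordinates of $m$. By
(\ref{move}),
$$|w^i-m_\cav|\ge\tfrac12b\{G(m)/(2J)-|w^i-m_\cav|\}\,|r^{(i)}_j-r^{(i)}_k|.$$
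Since $b|r_j-r_k|\le1$, it follows that $|w^i-m|\ge cG(m)|r_j^{(i)}-r_k^{(i)}|$. The
strong law for the finitely many pairs $j,k$ now gives $B\ge c\{1+nG(m)^2\}$ for large
$n$. By (\ref{energy}), $L+1\ge B/G(m)\ge cn^{1/2}$.

{\em Step} 2: $m$ is close to $\beta$. From $(L_\cav+1)m=L_\cav m_\cav+w^i$ and
$L_\cav+1\ge L$ we have
$$\frac{w^i_j}{m_j}=\frac{(L_\cav+1)r_j^{(i)}}{L_\cav m_\cav\cdot r^{(i)}+r_j^{(i)}}
\ge\frac{r_j^{(i)}}{x_i},\qquad x_i=m\cdot r^{(i)}+\frac1{bL}\le\frac2b.$$
By (\ref{sum}), $L_0+n\ge\sum_iw^i_j/m_j$. Multiplying by $\beta_j$ and summing over $j$,
$$1+\frac{L_0}n\ge\frac1n\sum_i\frac1{x_i}
\ge2-\frac1n\sum_ix_i+\frac b{2n}\sum_i(x_i-1)^2
=1+\frac b2\langle m-\beta,M(m-\beta)\rangle+o(1).$$
The last step uses only Step 1 and convergence of the first two sample moments of
$r$. Thus $m\to\beta$.

{\em Step} 3: identification. We now have $m_\cav=m+O(1/L)$, and the $\rho_i$ are
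bounded. By (\ref{back}), $\sigma_i=\rho(m,r^{(i)})+o(1)$ and
$\alpha^i=\alpha(m,0,r^{(i)})+o(1)$, uniformly in $i$. Then (\ref{sum}) gives
$L/n\to\tau$. The fixed point is therefore the one found in Section 4.1, and Theorem 2
is proved.

\section{The case of two components}

\subsection{The error in one step}

Write $V(m)=m(1-m)$ and $s=y_1-y_2$, so that $y_1=1+(1-m)s$ and $y_2=1-ms$. Both
updates have $\rho=y_1y_2$, and so $\alpha(m,0,r)=(m^2sy_1,\,-(1-m)^2sy_2)$. The part of
the loglikelihood discarded by one update is, up to a constant,
$$D(\theta)=\log\{1+s(\theta-m)\}-\alpha_1\log\theta-\alpha_2\log(1-\theta),
\qquad\alpha=\alpha(m,\epsilon,r).$$

\begin{lemma}\label{error}
Let $g(m,r)=-sy_1y_2/V(m)$. Uniformly in $r$, and for $\theta$ and $m$ near $\beta$,
$$D'(\theta)=g(m,r)\{(\theta-m)^2-\epsilon V(m)\}
+O(|\theta-m|^3+\epsilon|\theta-m|+\epsilon^2),$$
and $D''(\theta)=O(|\theta-m|+\epsilon)$. Also $\E g(\beta,r)=\omega I_2^{3/2}$.
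\end{lemma}

\begin{proof}
At $\epsilon=0$,
$$D'(\theta)=-\frac{sy_1y_2(\theta-m)^2}{V(\theta)\{1+s(\theta-m)\}};$$
after the denominator is cleared, both sides are quadratics that agree at
$\theta=0,m,1$. By smoothness it now suffices to show that
$D'(m)=\epsilon sy_1y_2+O(\epsilon^2)$. Under moment matching, (\ref{site}) gives
$D'(m)=\sigma(m'-m)/V(m)=\sigma\epsilon s/(1+\epsilon)$, as required. For the other
update, the equation $Q_1=Q_2$ of Appendix 1 gives, up to $O(\epsilon^2)$,
$$D'(m)=\frac\epsilon2\Big\{\frac{\alpha_1(1-\alpha_1)}{m^2}
-\frac{\alpha_2(1-\alpha_2)}{(1-m)^2}\Big\}
=\frac{\epsilon s}2\{y_1+y_2-s(w_1-w_2)\}=\epsilon sy_1y_2.$$
The last assertion follows from $y_1y_2=1+(1-2m)s-V(m)s^2$, since $\E s=0$ at $m=\beta$.
\end{proof}

Thus, to leading order, an update reproduces the slope and curvature of the
loglikelihood for each observation, and not merely on average. The term
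$-\epsilon V(m)$ will cancel what would otherwise be an error of order
$n^{-1/2}\log n$ for the editor.

\subsection{The accumulated error}

Let $q$ be either approximation and $m$ its mean. Up to a constant,
$R=\log(p_n/q)$ is the sum of the $n$ functions $D$. Put $t=(nI_2)^{1/2}(\theta-m)$.
Since $m-\hat\beta_n=\tO(n^{-1})$, Appendix 2 shows that $p_n$ and $q$ both give mass
$1-O(n^{-1})$ to $\{|t|\le\log n\}$. It also shows that, under $q$ conditioned on this
set, $t$ tends to $N(0,1)$ in law and in all moments. Write $\E_q$ for this conditional
expectation. If the supremum $R^*$ of $|R(\theta)-R(m)|$ over the set tends to zero,
expansion of the exponential gives
\begin{equation}\label{tvR}
\tv(p_n,q)=\tfrac12\E_q|R-\E_qR|+O\{(R^*)^2+n^{-1}\}.
\end{equation}

For EP the updates start from $m_\cav=m+O(n^{-1})$ and
$L_\cav=nV(\beta)I_2\{1+o(1)\}$. Lemma \ref{error} and the strong law give
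$R'(\theta)=\omega I_2^{1/2}(t^2-1)+o(1)(1+|t|^3)$. Hence
$$R(\theta)-R(m)=n^{-1/2}\{\tfrac13\omega(t^3-3t)+o(1)(1+t^4)\}.$$
Since $\E|Z^3-3Z|=2(1+4e^{-3/2})/\sqrt{2\pi}$, formula (\ref{tvR}) proves the second
part of Theorem 3.

For the editor, put $s_i=(r_1^{(i)}-r_2^{(i)})/I_2^{1/2}$ and $S_i=s_1+\cdots+s_i$. By
(\ref{crude}) and (\ref{linear}),
$$e_i=\frac{S_i}{iI_2^{1/2}}+\tO(i^{-1}),\qquad
\frac{V(m_i)}{L_i}=\frac1{iI_2}+\tO(i^{-3/2}).$$
Apply Lemma \ref{error} at $\theta=\beta$. The remainders are summable, as are the errors
made by replacing $g(m_i,r^{(i+1)})$ by $g(\beta,r^{(i+1)})$. Replacing the latter by its
mean changes the sum by a martingale with summable conditional variances. Therefore,
almost surely,
$$R'(\beta)=\omega I_2^{1/2}W_n+O(1),\qquad W_n=\sum_{i=1}^n\frac{S_i^2-i}{i(i+1)}.$$
Summation by parts gives
$$W_n=\sum_{i=1}^n\frac{2S_{i-1}s_i}i+\sum_{i=1}^n\frac{s_i^2-1}i-\frac{S_n^2-n}{n+1}.$$
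The last two terms are $O_P(1)$. The first is a martingale with variance $O(\log n)$, so
$W_n=O_P\{(\log n)^{1/2}\}$. Its conditional variances consequently add up to
$$4\sum_{i\le n}S_{i-1}^2/i^2=4\log n+4W_n+O_P(1)=\{4+o_P(1)\}\log n,$$
and the fourth moments of its increments are summable. The martingale central limit
theorem (Hall and Heyde, 1980, Corollary 3.1) gives $W_n/(\log n)^{1/2}\to N(0,4)$.

Finally, $e_n=O_P(n^{-1/2})$ and $\sum_{i\le n}|e_i|=O_P(n^{1/2})$. By Lemma \ref{error},
$|R''(\theta)|\le Cn|\theta-\beta|+O_P(n^{1/2})$ near $\beta$. Hence
$$R(\theta)-R(m_n)=n^{-1/2}\{\omega W_nt+O_P(1)(1+t^4)\}$$
uniformly for $|t|\le\log n$. Substitution in (\ref{tvR}), with $\E|Z|=(2/\pi)^{1/2}$,
completes the proof of Theorem 3.

\section{A one-pass correction for any number of components}

When $\lambda_1<\lambda_d$ a matrix must take the place of the scalar $L$. Accumulating
quadratic expansions of the loglikelihood is a standard way of providing one; see
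Hazan et al.\ (2007) and Lee et al.\ (2026). The editor can serve as a safeguard for
this device, so that no batch start is needed.

Let $\bar\theta_0=m_0$ and $v_i(\theta)=f_\theta(X_i)/f_{\bar\theta_{i-1}}(X_i)-1$. Let
$q_n^*$ be the normal distribution on the plane $\sum_j\theta_j=1$ with
$$\log q_n^*(\theta)={\rm const.}-\tfrac12|\theta-m_0|^2
+\sum_{i\le n}\{v_i(\theta)-\tfrac12v_i(\theta)^2\},$$
and let $\theta_n^*$ be its mean. Run the editor alongside. Take
$\bar\theta_n=\theta_n^*$ if $\max_j|\theta^*_{nj}/m_{nj}-1|\le1/\log(n+3)$, and
$\bar\theta_n=m_n$ otherwise; in both cases $\bar\theta_n\in\Delta$. The precision matrix
changes by rank one at each step, so the extra cost is $O(J^2)$ operations per
observation.

\begin{theorem}
For every $J$, $\tv(p_n,q_n^*)=\tO(n^{-1/2})$.
\end{theorem}

\begin{proof}
The gradient of $v_i$ is $\{1+v_i(\beta)\}\xi^{(i)}$, and
$v_i(\beta)=O(|\bar\theta_{i-1}-\beta|)$. The gradient of $\log q_n^*$ at $\beta$ and its
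precision matrix are thus, respectively,
\begin{equation}\label{newton}
O(1)+\sum_{i\le n}\{1-v_i(\beta)^2\}\xi^{(i)},\qquad
O(1)+\sum_{i\le n}\{1+v_i(\beta)\}^2\xi^{(i)}\otimes\xi^{(i)}.
\end{equation}
By (\ref{crude}) and the safeguard, $\bar\theta_n-\beta=O(1/\log n)$. The precision is
therefore $n\{M+o(1)\}$, and
$$|\theta_n^*-\beta|\le\tO(n^{-1/2})+Cx_n/n,\qquad
x_n=\sum_{i<n}|\bar\theta_i-\beta|^2=O(n/\log^2n).$$
Hence $\theta_n^*-m_n=o(1/\log n)$, and eventually $\bar\theta_n=\theta^*_n$. It follows
that $x_{n+1}\le\{1+o(1/n)\}x_n+\tO(n^{-1})$, so $x_n=\tO(1)$ and
$\bar\theta_n-\beta=\tO(n^{-1/2})$. Returning to (\ref{newton}), the precision is
$n\{M+\tO(n^{-1/2})\}$ and, by (\ref{mle}), $\theta_n^*=\hat\beta_n+\tO(n^{-1})$.
Appendix 2 completes the proof.
\end{proof}

\section{Discussion}

The editor and EP merge with the posterior whenever any Dirichlet approximation can.
Indeed, a Dirichlet distribution concentrating at $\beta$ is asymptotically normal
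with covariance proportional to $\Id$, so it can match $p_n$ only if
$\lambda_1=\lambda_d$. This condition can hold for any $J$, despite the shortage of
hyperparameters. For example, let $g_0,\ldots,g_J$ be densities with disjoint
supports, let $f_j=\lambda g_j+(1-\lambda)g_0$ with $0<\lambda\le1$, and let the model be
correct. Then $M=\lambda\Id$ for every $\beta$.

When the condition fails, the editor may lose much more than the right variance. Take
three distributions on three points,
$$f_1=\tfrac12(1+x,\,1-x,\,0),\qquad f_2=\tfrac12(1-x,\,1+x,\,0),\qquad f_3=(0,0,1),$$
with $0<x<1$ and equal true weights. The eigenvectors of $M$ are proportional to
$(1,-1,0)$ and $(1,1,-2)$, with eigenvalues $x^2$ and $1$. Both updates have
$\gamma=2x^2/(1+x^2)$, which takes every value in $(0,1)$. For $x=1/2$ the error of the
editor is of exact order $n^{-2/5}$. Its credible balls of fixed level about $m_n$ have
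radius $O(n^{-1/2})$, so almost surely they contain $\beta$ for only finitely many $n$.
The mean of EP is meanwhile within $O(n^{-1})$ of $\hat\beta_n$. For $J>2$, therefore,
the behaviour of one algorithm cannot be inferred from that of the other.

We have not treated weights on the boundary of the simplex, or components with unknown
parameters, such as the normal means in Section 3 of Hjort and Titterington (2026). For
EP our results concern fixed points and not the iterations used to find them. Under the
Kullback--Leibler update we have proved only the local uniqueness described in
Section 4.1.

\section*{Appendix 1: The Kullback--Leibler step for large $L$}

Put $\epsilon=1/L$ and $\alpha_+=\sum_j\alpha_j$. With $a'=a+\alpha$, the equations
(\ref{klu}) say that $Q_j=0$ for all $j$, where
$$Q_j=\epsilon^{-1}\{\Psi(a_j+\alpha_j)-\Psi(a_j)-w_j/a_j-\Psi(L+\alpha_+)+\Psi(L+1)\}.$$
By Binet's formula, $\Psi(x)=\log x+\chi(1/x)$, where
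$$\chi(v)=-\frac v2-2v^2\int_0^\infty\frac{t\,dt}{(1+v^2t^2)(e^{2\pi t}-1)}$$
is smooth on $\mathbb R$. So $Q_j$ extends smoothly to $\epsilon=0$, and
$$Q_j=\frac{\alpha_j-w_j}{m_j}+1-\alpha_+
+\frac\epsilon2\Big\{\frac{\alpha_j(1-\alpha_j)}{m_j^2}-\alpha_+(1-\alpha_+)\Big\}
+O(\epsilon^2).$$
The combination $\sum_jm_jQ_j$ vanishes identically at $\epsilon=0$. We therefore use the
equivalent smooth system
$$Q_j-Q_J=0\quad(j<J),\qquad2\epsilon^{-1}\sum_jm_jQ_j=0.$$
At $\epsilon=0$ the first $d$ equations are linear and of full rank, with solutions
$\alpha=w-\sigma m$, $\sigma\in\mathbb R$. On this line the last equation becomes
$$0=\sum_j\frac{\alpha_j(1-\alpha_j)}{m_j}-\sigma(1-\sigma)
=\sum_j\frac{w_j(1-w_j)}{m_j}-\sigma d.$$
Thus $\sigma=\rho(m,r)$, and the Jacobian in $\alpha$ is nonsingular. The implicit function
theorem and compactness give a smooth solution for small $\epsilon$. By uniqueness in
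(\ref{klu}), it is the update. This completes the proof of Lemma \ref{step}.

\section*{Appendix 2: Normal approximations}

We have used the following standard consequences of Laplace's method. First,
\begin{equation}\label{mle}
\hat\beta_n=\beta+M^{-1}n^{-1}\sum_{i\le n}\xi^{(i)}+\tO(n^{-1}),\qquad
\tv[p_n,N\{\hat\beta_n,(nM)^{-1}\}]=\tO(n^{-1/2}).
\end{equation}
Secondly, if $m\to\beta$ and $L\to\infty$, then
$$\tv\{\Dir(Lm),N(m,L^{-1}\Id)\}=O(|m-\beta|+L^{-1/2}\log^3L).$$

To see this, note that $n^{-1}\sum_i\log(\theta\cdot r^{(i)})$ is concave, with uniformly
bounded third derivatives near $\beta$. At $\beta$ its gradient is
$n^{-1}\sum\xi^{(i)}=\tO(n^{-1/2})$ and its Hessian is $-M+\tO(n^{-1/2})$. This gives the
expansion of $\hat\beta_n$. Fix any $c>0$. Within distance $cn^{-1/2}\log n$ of
$\hat\beta_n$, Taylor's theorem shows that $\log p_n$ differs from the quadratic expansion
of the loglikelihood at $\hat\beta_n$ by a constant plus $O(n^{-1/2}\log^3n)$. Outside that
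ball, concavity puts the loglikelihood at least $c'\log^2n$ below its maximum. The prior is
integrable, and positive near $\beta$, so the posterior mass outside the ball is smaller than
any power of $n$. Inside it, the ratio of $p_n$ to the corresponding normal density is
$1+O(n^{-1/2}\log^3n)$. Replacing the Hessian by $-M$ costs $\tO(n^{-1/2})$ in total
variation.

The same argument, including the statements about tails and density ratios, applies to
$\Dir(Lm)$ with $L$ in place of $n$. The concave function is now
$\sum_j(m_j-1/L)\log\theta_j$. Its maximiser is $m+O(1/L)$, and its Hessian there is
$-\Id+O(|m-\beta|+1/L)$.

\bigskip
\noindent{\bf References}

\parindent0pt\parskip4pt

Barndorff-Nielsen, O.E. (1978). {\em Information and Exponential Families in
Statistical Theory.} Chichester: Wiley.

Bernardo, J.M. and Gir\'on, F.J. (1988). A Bayesian analysis of simple mixture problems.
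In {\em Bayesian Statistics 3}, pp.\ 67--78. Oxford University Press.

Chen, Y. and Ryzhov, I.O. (2020). Consistency analysis of sequential learning under
approximate Bayesian inference. {\em Oper. Res.} {\bf 68}, 295--307.

Cowell, R.G., Dawid, A.P. and Sebastiani, P. (1996). A comparison of sequential learning
methods for incomplete data. In {\em Bayesian Statistics 5}, pp.\ 533--541. Oxford:
Clarendon Press.

Dehaene, G. and Barthelm\'e, S. (2015). Bounding errors of Expectation-Propagation. In
{\em Adv. Neural Inf. Process. Syst. 28}. arXiv:1601.02387.

Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large data limit.
{\em J. R. Statist. Soc.} B {\bf 80}, 199--217.

Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete
data via the EM algorithm. {\em J. R. Statist. Soc.} B {\bf 39}, 1--38.

Duan, H. (2021). {\em Method of Moments in Approximate Bayesian Inference: From Theory to
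Practice.} M.Math. thesis, University of Waterloo.

Hall, P. and Heyde, C.C. (1980). {\em Martingale Limit Theory and its Application.} New
York: Academic Press.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex
optimization. {\em Mach. Learn.} {\bf 69}, 169--192.

Hjort, N.L. and Titterington, D.M. (2026). On Expectation Propagation and the Probabilistic
Editor in some simple mixture problems. Manuscript of October 2010, arXiv:2602.19709.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the one-pass
regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.

Martin, R. and Ghosh, J.K. (2008). Stochastic approximation and Newton's estimate of a
mixing distribution. {\em Statist. Sci.} {\bf 23}, 365--382.

Minka, T. (2001). Expectation Propagation for approximate Bayesian inference. In {\em Proc.
17th Conf. Uncertainty in AI}, pp.\ 362--369.

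Minka, T. and Lafferty, J. (2002). Expectation-Propagation for the generative aspect model.
In {\em Proc. 18th Conf. Uncertainty in AI}. arXiv:1301.0588.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost
supermartingales and some applications. In {\em Optimizing Methods in Statistics}, Ed. J.S.
Rustagi, pp.\ 233--257. New York: Academic Press.

Smith, A.F.M. and Makov, U.E. (1978). A quasi-Bayes sequential procedure for mixtures.
{\em J. R. Statist. Soc.} B {\bf 40}, 106--112.

Stephens, M. (1997). {\em Bayesian Methods for Mixtures of Normal Distributions.} D.Phil.
dissertation, University of Oxford.

Titterington, D.M. (1984). Recursive parameter estimation using incomplete data. {\em J. R.
Statist. Soc.} B {\bf 46}, 257--267.

Titterington, D.M., Smith, A.F.M. and Makov, U.E. (1985). {\em Statistical Analysis of
Finite Mixture Distributions.} Chichester: Wiley.

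Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with
applications to adaptive designs. {\em Ann. Appl. Probab.} {\bf 26}, 3630--3658.

\end{document}
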